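\documentclass{article}
\usepackage[top=2.5cm,bottom=2.5cm,right=2cm,left=2cm]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]

\newcommand{\A}{\mathbb{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of the second-order sensitivity formula for stochastic reaction networks under locally uniform growth conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Badolle, Gupta and Khammash express the second-order parameter sensitivities of a stochastic reaction network as expected integrals along a trajectory. Their proof couples four processes and analyses the time at which these first separate. We obtain the formula, together with the existence of the derivatives, by differentiating one variation-of-constants identity twice. The proof uses no coupling and no earlier result on sensitivities. We assume that the population-increasing propensities grow at most linearly in the state, and that the output and the propensity derivatives appearing in the formula grow at most polynomially, all locally uniformly in the parameter. The original statement omits the uniformity of the linear bound and the bound on first derivatives. We show by counterexamples that it is false if either one is left out.
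\end{abstract}

Stochastic reaction networks (SRNs) are Continuous-Time Markov Chains (CTMCs) which count the molecules in a reacting system~\cite{AK}. Their rates depend on parameters that are seldom known precisely, so one wants the derivatives of an expected output with respect to these parameters. First derivatives show which parameters matter. Second derivatives supply the curvature needed by Newton-type methods.

The main theorem of Badolle, Gupta and Khammash~\cite[theorem~2.1]{BGK} asserts that the second derivatives exist and represents them as integrals along the unperturbed process. Their unbiased estimator, the Double Bernoulli Path Algorithm, rests on this result. The formula is easy to guess by differentiating the backward equation formally. The work lies in showing that the derivatives exist when the state space is infinite and the rates and the output are unbounded.

In this paper, we give a short and self-contained proof. It starts from the classical identity for the difference of the expected outputs at two parameter values. When this identity is differentiated, the highest derivative on its right-hand side carries a factor which vanishes at the nominal parameter. That derivative therefore need not be known to exist beforehand, and a single moment bound justifies every limit.

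The statement in~\cite{BGK} needs a correction before it can be proved. The linear growth bound on the population-increasing propensities, imposed there at the nominal parameter only, has to be supplemented, and so do the conditions on the derivatives of the propensities. We ask for the linear bound, and for a polynomial bound on the first derivatives, uniformly near the nominal parameter. Section~\ref{sec:examples} shows that neither requirement can be dropped. With them we prove the full conclusion, and we do not need the third derivatives assumed in~\cite{BGK}.

\section{Preliminaries}

\subsection{Stochastic reaction networks}

We follow the notation of~\cite{BGK}. There are $N$ species and $M$ reactions. In state $x\in\N^N$ and for the parameter $\xi\in\R^d$, reaction $k$ occurs at rate $\lambda_k(x,\xi)$ and adds $\zeta_k\in\mathbb{Z}^N$ to the state. Let $(X_\xi(t))$ be the minimal CTMC with generator:
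\begin{equation}\label{eq:generator}
\A_\xi g(x)\coloneqq\sum_{k=1}^M\lambda_k(x,\xi)\Delta_{\zeta_k}g(x),\qquad \Delta_{\zeta_k}g(x)\coloneqq g(x+\zeta_k)-g(x).
\end{equation}
Jumps out of $\N^N$ will have rate zero, and for these we set $\Delta_{\zeta_k}g(x)=0$. We write $\partial_m$ for $\partial/\partial\xi_m$ and $e_m$ for the $m$-th unit vector. Derivatives of $\A_\xi$ are defined by differentiating the coefficients in eq.~\eqref{eq:generator}. For an output $f:\N^N\to\R$, the expected output and its sensitivities are:
\begin{equation*}
\Psi_\xi(x,f,t)\coloneqq\E_x[f(X_\xi(t))],\qquad S^{(i)}_\xi\coloneqq\partial_i\Psi_\xi,\qquad S^{(i,j)}_\xi\coloneqq\partial_i\partial_j\Psi_\xi.
\end{equation*}
A trajectory that has exploded by time $t$ contributes zero. We omit the argument $f$ when it is clear.

We use two textbook facts about CTMCs. The first is the backward equation for the transition probabilities $p_t(x,y)$ of $(X_\xi(t))$~\cite[section~2.8]{Norris}:
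\begin{equation}\label{eq:backward}
p_t(x,y)=\mathbf{1}_{\{x=y\}}+\int_0^t\big(\A_\xi p_s(\cdot,y)\big)(x)\,ds.
\end{equation}
The second is Dynkin's formula on a finite state space~\cite[chapter~4]{EK}. Write $|x|$ for the $1$-norm and let $\tau_n\coloneqq\inf\{t\geq0:|X_\xi(t)|\geq n\}$. The chain stopped at $\tau_n$ has finitely many states, so for every $w(y,s)$ which is continuously differentiable in $s\in[0,t]$:
\begin{equation}\label{eq:dynkin}
\E_x\big[w(X_\xi(t\wedge\tau_n),t\wedge\tau_n)\big]=w(x,0)+\E_x\bigg[\int_0^{t\wedge\tau_n}\Big(\frac{\partial w}{\partial s}+\A_\xi w\Big)(X_\xi(s),s)\,ds\bigg].
\end{equation}

\subsection{Existing derivations of sensitivity formulas}

\textbf{Coupling arguments.} Gupta and Khammash~\cite{GK13} derived a first-order formula from a coupling of two processes, and its integral form appears in~\cite{GRK}. A second-order formula was announced in~\cite{GK14} with a sketch of proof. The only detailed argument we know is the one in~\cite{BGK}. It uses the four-process coupling of Wolf and Anderson~\cite{WA12}, which has nine counting processes per reaction. It decomposes a second difference according to when and how the processes separate, distinguishes cases by the signs of the propensity derivatives, and then turns a sum over jump times into an integral. It also relies on the first-order theory. None of these steps is needed here.

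\medskip
\noindent\textbf{Generator arguments.} Our tools are classical. The variation-of-constants, or Duhamel, identity is the standard way to differentiate an operator exponential~\cite{Wilcox}. See~\cite{Li} for bounded perturbations of CTMCs, and~\cite[theorem~G.1]{Autran} for a second-order expansion with bounded jump activity. The work closest in method is that of Wang, Blanchet and Glynn~\cite{WBG}. They obtain the first-order formula for jump diffusions with Lipschitz coefficients from the backward equation, assuming that the expected output is a classical solution of polynomial growth. The analogy with SRNs is pointed out in~\cite{BGKadj}, through a formal first-order calculation. Our moment bound is the usual Lyapunov estimate (see~\cite{MT} and~\cite[lemma~4.1]{GK13}). The way we pass from a perturbation identity to continuity, and then to differentiability, is familiar for resolvents (see for example~\cite{RG}). Our contribution is to arrange these ideas into a complete proof for unbounded propensities, and to correct the hypotheses.

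\section{The integral formula and its hypotheses}\label{sec:main}

Fix a final time $T\geq0$, a nominal parameter $\theta$ and two indices $i,j$, possibly equal. The parameter ranges over a product of compact intervals $U=I_1\times\dots\times I_d$ containing $\theta$. The intervals $I_i$ and $I_j$ have positive length, which may be arbitrarily small, and the others are single points. Derivatives at endpoints are one-sided. This allows, for instance, a rate constant equal to zero.

Let $V(x)\coloneqq1+|x|$. We call a function $h_\xi(x,t)$ on $U\times\N^N\times[0,T]$ \emph{tame} if it is Borel in $t$ and there are a constant $C$ and an integer $r\geq1$ such that:
\begin{equation*}
|h_\xi(x,t)|\leq CV(x)^r\quad\text{for all }\xi,x,t.
\end{equation*}
The function need not depend on all three variables. Sums, products and the differences $\Delta_{\zeta_k}$ of tame functions are tame.

\begin{assumption}\label{ass:growth}
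Let $P$ be the set of reactions $k$ for which the entries of $\zeta_k$ have a positive sum.
\begin{enumerate}
\item[(A)] For all $\xi\in U$, we have $\lambda_k(x,\xi)\geq0$, with equality if $x+\zeta_k\notin\N^N$.
\item[(B)] There is a constant $C_\lambda$ such that every $\xi\in U$ satisfies:
\begin{equation}\label{eq:linear}
\sum_{k\in P}\lambda_k(x,\xi)\leq C_\lambda V(x)\quad\text{for all }x\in\N^N.
\end{equation}
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:reg}
Each $\lambda_k(x,\cdot)$ is of class $C^2$ on $U$, and $\partial_i\lambda_k$, $\partial_j\lambda_k$ and $\partial_i\partial_j\lambda_k$ are tame.
\end{assumption}

\begin{assumption}\label{ass:output}
The output $f$ is tame, that is, it grows at most polynomially.
\end{assumption}

\begin{theorem}\label{thm:main}
Under assumptions~\ref{ass:growth}--\ref{ass:output}, the sensitivities $S^{(i)}$ and $S^{(j)}$ exist on $U$ and are tame. For every $x_0\in\N^N$, the sensitivity $S^{(i,j)}_\theta(x_0,f,T)$ exists and equals $\E_{x_0}[s^{(i,j)}_\theta(f,T)]$, where $s^{(i,j)}_\theta(f,T)$ is the integrable random variable:
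\begin{equation}\label{eq:main}
\begin{split}
s^{(i,j)}_\theta(f,T)\coloneqq\sum_{k=1}^M\int_0^T\Big[\,&\partial_i\partial_j\lambda_k(X_\theta(s),\theta)\,\Delta_{\zeta_k}\Psi_\theta(X_\theta(s),f,T-s)\\
&+\partial_i\lambda_k(X_\theta(s),\theta)\,\Delta_{\zeta_k}S^{(j)}_\theta(X_\theta(s),f,T-s)\\
&+\partial_j\lambda_k(X_\theta(s),\theta)\,\Delta_{\zeta_k}S^{(i)}_\theta(X_\theta(s),f,T-s)\Big]\,ds.
\end{split}
\end{equation}
\end{theorem}

The proof is in appendix~\ref{app:main}. It uses the operator:
\begin{equation*}
G_\theta h(x,t)\coloneqq\E_x\bigg[\int_0^th(X_\theta(s),t-s)\,ds\bigg]
\end{equation*}
and the identity $\Psi_\xi-\Psi_\theta=G_\theta[(\A_\xi-\A_\theta)\Psi_\xi]$. Since $G_\theta$ does not depend on $\xi$, eq.~\eqref{eq:main} is the product rule for the expression in brackets. The fourth term of that rule is absent because $\A_\xi-\A_\theta$ vanishes at $\xi=\theta$.

\medskip
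\noindent\textbf{Comparison with the original statement.} The conclusion of theorem~\ref{thm:main} contains that of~\cite[theorem~2.1]{BGK}. The hypotheses printed there are assumption~\ref{ass:growth} at the single point $\theta$, assumption~\ref{ass:output}, $C^3$ regularity, a growth condition on $\partial_i\partial_j\lambda_k$, and tameness of $\partial_i^2\partial_j\lambda_k$ and $\partial_i\partial_j^2\lambda_k$ near $\theta$. We add exactly two requirements:
\begin{enumerate}
\item[(R1)] assumption~\ref{ass:growth} holds throughout $U$, with one constant;
\item[(R2)] $\partial_i\lambda_k$ and $\partial_j\lambda_k$ are tame.
\end{enumerate}
Assumption~\ref{ass:reg} then follows. Indeed, from any point of $U$ one can move by $\delta\coloneqq|I_i|/2$ in one of the directions $\pm e_i$, so Taylor's formula gives, for each $x$:
\begin{equation*}
\sup_U|\partial_i\partial_j\lambda_k|\leq\frac{2}{\delta}\sup_U|\partial_j\lambda_k|+\frac{\delta}{2}\sup_U|\partial_i^2\partial_j\lambda_k|.
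\end{equation*}
The printed statement is false, and it remains false if only one of (R1) and (R2) is added (examples~\ref{ex:R1} and~\ref{ex:R2}). Growth conditions that are locally uniform in the parameter are already used for SRNs in~\cite{WA15}.

\section{Two extensions of the formula}

The two results of this section follow from the same lemmas. They are proved in appendix~\ref{app:ext} and are not needed for theorem~\ref{thm:main}.

\subsection{Linear growth at the nominal parameter only}

The proof in~\cite{BGK} identifies the second-order sensitivity with the limit as $\epsilon\downarrow0$ of:
\begin{equation}\label{eq:second_diff}
D_\epsilon\coloneqq\epsilon^{-2}\big(\Psi_{\theta+\epsilon(e_i+e_j)}-\Psi_{\theta+\epsilon e_i}-\Psi_{\theta+\epsilon e_j}+\Psi_\theta\big).
\end{equation}
For this limit, the linear bound can be kept at $\theta$ alone, as printed, provided that the perturbed outputs are controlled.

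\begin{theorem}\label{thm:nominal}
Suppose that assumptions~\ref{ass:growth}(A) and~\ref{ass:reg} hold, that eq.~\eqref{eq:linear} holds at $\xi=\theta$, and that $\theta+\epsilon(e_i+e_j)\in U$ for small $\epsilon>0$. Suppose also that $\Psi_\xi(x,|f|,t)$ is tame, which is automatic for bounded $f$. Then $S^{(i)}_\theta$ and $S^{(j)}_\theta$ exist, and $D_\epsilon(x_0,f,T)\to\E_{x_0}[s^{(i,j)}_\theta(f,T)]$ as $\epsilon\downarrow0$ for every $x_0\in\N^N$.
\end{theorem}

\subsection{Sensitivities of arbitrary order}

Higher orders are left for future work in~\cite{BGK}. Given indices $m_1,\dots,m_n$ and a subset $B$ of $[n]\coloneqq\{1,\dots,n\}$, let $\partial_B$ apply the derivatives $\partial_{m_b}$, $b\in B$, in increasing order of $b$. We now take the intervals of positive length in $U$ to be $I_{m_1},\dots,I_{m_n}$.

\begin{theorem}\label{thm:higher}
Suppose that assumptions~\ref{ass:growth} and~\ref{ass:output} hold, that each $\lambda_k(x,\cdot)$ is of class $C^n$ on $U$, and that its derivatives of orders $1$ to $n$ in the coordinates $m_1,\dots,m_n$ are tame. Then $\partial_{[n]}\Psi$ exists on $U$, is tame, and satisfies:
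\begin{equation}\label{eq:higher}
\partial_{[n]}\Psi_\eta=\sum_{\emptyset\neq B\subseteq[n]}G_\eta\big[(\partial_B\A_\eta)\,\partial_{[n]\setminus B}\Psi_\eta\big],\qquad\eta\in U.
\end{equation}
\end{theorem}

\section{Examples}\label{sec:examples}

\begin{exmp}[Mass-action and Hill kinetics]
Consider a mass-action network, parameterised by its rate constants, whose population-increasing reactions have order at most one. Assumptions~\ref{ass:growth} and~\ref{ass:reg} hold on every box $U$ of non-negative rate constants. This covers the gene expression network and the antithetic integral controller studied in~\cite{BGK}. Their toggle switch is also covered. On a box of positive parameters its production rates are bounded, and their derivatives grow at most like powers of $\log(2+|x|)$.
\end{exmp}

The next two networks satisfy every hypothesis printed in~\cite[theorem~2.1]{BGK}, yet the second-order sensitivity does not exist.

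\begin{exmp}[Failure without (R1)]\label{ex:R1}
Let $\varphi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Take $N=M=d=1$, $\zeta_1=1$, $\theta=0$, $x_0=0$, $T=3$, $f(x)=x$ and:
\begin{equation*}
\lambda_1(x,\xi)=1+\xi^2x(x+1)\,\varphi\big(\xi^4\log(1+x)\big).
\end{equation*}
All derivatives in $\xi$ are tame on $U=[-1,1]$. For each fixed $\xi$ the rate is bounded in $x$. Thus eq.~\eqref{eq:linear} holds at every $\xi$, but with a constant that depends on $\xi$.

Let $\xi=n^{-1/2}$ and $L_n\coloneqq\lfloor e^{n^2}\rfloor$. The rate is at least $1$, so the chain reaches $n$ by time $1$ with probability at least $e^{-1}/n!$. For $n\leq x<L_n$ the rate is at least $x(x+1)/n$, so the passage from $n$ to $L_n$ has mean duration at most $\sum_{x\geq n}n/(x(x+1))=1$. By Markov's inequality it lasts at most $2$ with probability at least $1/2$. Since the holding times are independent:
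\begin{equation*}
\Psi_{n^{-1/2}}(0,f,3)\geq\frac{L_n}{2e\,n!}\longrightarrow\infty,\qquad\text{whereas}\qquad\Psi_0(0,f,3)=3.
\end{equation*}
The expected output is not even continuous at $\theta$.

The quotient $D_\epsilon$ has no finite limit either. Otherwise we would have $\Psi_\epsilon\leq\frac12\Psi_{2\epsilon}+C$ on some interval $(0,\delta]$. The rates are uniformly bounded for $\xi\in[\delta,2\delta]$, hence so is $\Psi_\xi$. Repeated halving would then bound $\Psi_\xi$ on $(0,2\delta]$, a contradiction.
\end{exmp}

\begin{exmp}[Failure without (R2)]\label{ex:R2}
Take three species and three reactions, where reaction $k$ creates one molecule of species $k$. Let $d=2$, $(i,j)=(1,2)$, $\theta=0$, $x_0=0$, $T=1$ and $f(x)=x_2x_3$. With $w_m\coloneqq\int_0^1e^{-s}s^m/m!\,ds$, define:
\begin{equation*}
\lambda_1(x,\xi)=1,\qquad\lambda_2(x,\xi)=1-\cos\big(\xi_1/w_{x_1}^2\big),\qquad\lambda_3(x,\xi)=e^{\xi_2}.
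\end{equation*}
These rates are smooth in $\xi$ and uniformly bounded for $\xi\in[-1,1]^2$, and all their mixed derivatives vanish. Their first derivatives at $\theta$ itself are even bounded in $x$. The third species is independent of the other two, so:
\begin{equation*}
\Psi_\xi(0,f,1)=e^{\xi_2}F(\xi_1),\qquad F(\epsilon)\coloneqq\sum_{m=0}^\infty w_m\big(1-\cos(\epsilon/w_m^2)\big).
\end{equation*}
We have $F(0)=0$. Along $\epsilon_m\coloneqq\pi w_m^2\to0$, keeping only the $m$-th term gives $F(\epsilon_m)/\epsilon_m\geq2/(\pi w_m)\to\infty$. Hence the mixed derivative at $\theta$ exists in neither order, and $D_\epsilon=(e^\epsilon-1)F(\epsilon)/\epsilon^2$ is unbounded as $\epsilon\downarrow0$.
\end{exmp}

\section{Summary and Outlook}

Under locally uniform growth conditions, the integral formula of~\cite{BGK} follows from a moment bound, the Duhamel identity and the product rule. The two requirements that we added to the printed hypotheses cannot be dropped, and they hold for all the networks simulated in~\cite{BGK}. If the higher derivatives of the propensities are also tame, the argument gives sensitivities of every order.

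Our constants grow exponentially with $T$, so the proof says nothing about stationary sensitivities. These would require an ergodic estimate in place of the moment bound. We have also not studied the variance or the cost of estimators built on eq.~\eqref{eq:higher}.

\appendix
\section{Appendix}

\subsection{Proof of the integral formula}\label{app:main}

In the three lemmas below, assumption~\ref{ass:growth}(A) is in force, each $\lambda_k(x,\cdot)$ is of class $C^1$ on $U$ with tame first derivatives, and $\eta\in U$ is a point at which eq.~\eqref{eq:linear} holds. By the mean value theorem, the coefficients of $\A_\xi-\A_\eta$ are bounded by $|\xi-\eta|\,CV^r$ for some $C$ and $r$. The times $\tau_n$ refer to $(X_\eta(t))$.

\begin{lemma}[Moment bound]\label{lem:moments}
Almost surely $\tau_n\to\infty$. For each integer $r\geq1$ there is a constant $c_r\geq0$, depending only on $r$, $C_\lambda$ and the vectors $\zeta_k$, such that $\E_x[V(X_\eta(t\wedge\tau_n))^r]$ and $\E_x[V(X_\eta(t))^r]$ are at most $e^{c_rt}V(x)^r$.
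\end{lemma}

\begin{proof}
Let $z\coloneqq\max_k|\zeta_k|$. We have $\Delta_{\zeta_k}V^r\leq0$ for $k\notin P$, and $\Delta_{\zeta_k}V^r\leq rz(1+z)^{r-1}V^{r-1}$ for $k\in P$. So eq.~\eqref{eq:linear} gives $\A_\eta V^r\leq c_rV^r$ with $c_r\coloneqq C_\lambda rz(1+z)^{r-1}$. Eq.~\eqref{eq:dynkin} with $w(y,s)=e^{-c_rs}V(y)^r$ now yields the first bound. In particular $\mathbb{P}_x(\tau_n\leq t)\leq e^{c_1t}V(x)/(1+n)$, so $\tau_n\to\infty$. Fatou's lemma gives the second bound.
\end{proof}

For functions on $\N^N\times[0,T]$, the lemma shows that:
\begin{equation}\label{eq:G_bound}
|h|\leq CV^r\quad\Longrightarrow\quad|G_\eta h|\leq G_\eta|h|\leq CTe^{c_rT}V^r.
\end{equation}
We say that functions converge \emph{tamely} if they converge pointwise and share one bound $CV^r$. By eq.~\eqref{eq:G_bound} and dominated convergence, $G_\eta$ preserves tame convergence.

\begin{lemma}[Duhamel identity]\label{lem:duhamel}
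If $\Psi_\xi(x,|f|,t)$ is tame, then for all $\xi\in U$:
\begin{equation}\label{eq:duhamel}
\Psi_\xi-\Psi_\eta=G_\eta\big[(\A_\xi-\A_\eta)\Psi_\xi\big].
\end{equation}
\end{lemma}

\begin{proof}
Multiply eq.~\eqref{eq:backward} by $f(y)$ and sum over $y$. The hypothesis justifies Fubini's theorem, and we get $\Psi_\xi(x,t)=f(x)+\int_0^t\A_\xi\Psi_\xi(x,s)\,ds$. So $\Psi_\xi$ is continuous in $t$, and hence continuously differentiable with time derivative $\A_\xi\Psi_\xi$. Eq.~\eqref{eq:dynkin} for the chain $(X_\eta(s))$ and $w(y,s)=\Psi_\xi(y,t-s)$ then reads:
\begin{equation*}
\Psi_\xi(x,t)-\E_x\big[\Psi_\xi(X_\eta(t\wedge\tau_n),t-t\wedge\tau_n)\big]=\E_x\bigg[\int_0^{t\wedge\tau_n}\big((\A_\xi-\A_\eta)\Psi_\xi\big)(X_\eta(s),t-s)\,ds\bigg].
\end{equation*}
Let $n\to\infty$. By lemma~\ref{lem:moments}, the random variables on the left are bounded in $L^2$ and almost surely equal $f(X_\eta(t))$ for large $n$. Their means therefore tend to $\Psi_\eta(x,t)$. The integrand on the right is tame, so dominated convergence applies by eq.~\eqref{eq:G_bound}.
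\end{proof}

\begin{lemma}[Differentiation]\label{lem:diff}
Let $e$ be a non-zero vector with $\eta+\epsilon e\in U$ for some $\epsilon\neq0$, and write $\partial_e$ for the derivative along $e$. Suppose that $v$, $h$ and $\partial_eh$ are tame, and that:
\begin{equation*}
v_\xi-v_\eta=G_\eta\big[h_\xi-h_\eta+(\A_\xi-\A_\eta)v_\xi\big]\quad\text{for all }\xi\in U.
\end{equation*}
Then $(v_{\eta+\epsilon e}-v_\eta)/\epsilon$ converges tamely to $G_\eta[\partial_eh_\eta+(\partial_e\A_\eta)v_\eta]$ as $\epsilon\to0$ with $\eta+\epsilon e\in U$.
\end{lemma}

\begin{proof}
For $\xi=\eta+\epsilon e$, we have:
\begin{equation*}
\frac{v_\xi-v_\eta}{\epsilon}=G_\eta\bigg[\frac{h_\xi-h_\eta}{\epsilon}+\frac{\A_\xi-\A_\eta}{\epsilon}\,v_\xi\bigg].
\end{equation*}
By the mean value theorem, the bracket has a bound $CV^r$ independent of $\epsilon$. By eq.~\eqref{eq:G_bound} so does the left-hand side, which forces $v_\xi\to v_\eta$ pointwise. The bracket therefore converges tamely to $\partial_eh_\eta+(\partial_e\A_\eta)v_\eta$, and $G_\eta$ preserves this convergence.
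\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:main}]
Lemma~\ref{lem:moments} applies at every $\eta\in U$ with the same constants. Hence $\Psi_\xi(x,|f|,t)$ is tame, and eq.~\eqref{eq:duhamel} holds for all $\xi,\eta\in U$.

\medskip
\noindent\textbf{Step 1.} Let $m\in\{i,j\}$. Lemma~\ref{lem:diff} with $v=\Psi$, $h=0$ and $e=e_m$ shows that $S^{(m)}_\eta$ exists at every $\eta\in U$ and equals $G_\eta[(\partial_m\A_\eta)\Psi_\eta]$. It is tame by eq.~\eqref{eq:G_bound}.

\medskip
\noindent\textbf{Step 2.} Take $\eta=\theta$ in eq.~\eqref{eq:duhamel}. By step 1, the bracket has a tame derivative in $\xi_j$. Its difference quotients thus converge tamely, by the mean value theorem, and we may differentiate under $G_\theta$:
\begin{equation}\label{eq:once}
S^{(j)}_\xi=G_\theta\big[h_\xi+(\A_\xi-\A_\theta)S^{(j)}_\xi\big],\qquad h_\xi\coloneqq(\partial_j\A_\xi)\Psi_\xi.
\end{equation}

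\noindent\textbf{Step 3.} By step 1 and assumption~\ref{ass:reg}, the derivative $\partial_ih_\xi=(\partial_i\partial_j\A_\xi)\Psi_\xi+(\partial_j\A_\xi)S^{(i)}_\xi$ exists and is tame. Subtract from eq.~\eqref{eq:once} its value at $\xi=\theta$, and apply lemma~\ref{lem:diff} with $v=S^{(j)}$, $\eta=\theta$ and $e=e_i$. It follows that $S^{(i,j)}_\theta$ exists and:
\begin{equation}\label{eq:twice}
S^{(i,j)}_\theta=G_\theta\big[(\partial_i\partial_j\A_\theta)\Psi_\theta+(\partial_j\A_\theta)S^{(i)}_\theta+(\partial_i\A_\theta)S^{(j)}_\theta\big].
\end{equation}
At $(x_0,T)$, the right-hand side is the expectation of eq.~\eqref{eq:main}. The bracket is tame, so eq.~\eqref{eq:G_bound} gives integrability.
\end{proof}

\subsection{Proofs of the extensions}\label{app:ext}

\begin{proof}[Proof of theorem~\ref{thm:nominal}]
The three lemmas apply with $\eta=\theta$. For $e\in\{e_i,e_j,e_i+e_j\}$, lemma~\ref{lem:diff} with $v=\Psi$ and $h=0$ shows that $(\Psi_{\theta+\epsilon e}-\Psi_\theta)/\epsilon$ converges tamely to $G_\theta[(\partial_e\A_\theta)\Psi_\theta]$. In particular $S^{(i)}_\theta$ and $S^{(j)}_\theta$ exist. Label the four parameters in eq.~\eqref{eq:second_diff} by $1,2,3,4$, in the order written. The limit above is linear in $e$, so $(\Psi_1-\Psi_2)/\epsilon\to S^{(j)}_\theta$ and $(\Psi_1-\Psi_3)/\epsilon\to S^{(i)}_\theta$ tamely. Using eq.~\eqref{eq:duhamel} three times and regrouping, we get:
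\begin{equation*}
D_\epsilon=G_\theta\bigg[\frac{\A_1-\A_2-\A_3+\A_4}{\epsilon^2}\,\Psi_1+\frac{\A_2-\A_4}{\epsilon}\,\frac{\Psi_1-\Psi_2}{\epsilon}+\frac{\A_3-\A_4}{\epsilon}\,\frac{\Psi_1-\Psi_3}{\epsilon}\bigg].
\end{equation*}
The first operator has coefficients $\int_0^1\!\int_0^1\partial_i\partial_j\lambda_k(x,\theta+a\epsilon e_i+b\epsilon e_j)\,da\,db$. By assumption~\ref{ass:reg}, the bracket therefore converges tamely to the bracket in eq.~\eqref{eq:twice}. Applying $G_\theta$ gives the claim.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:higher}]
We use induction on the order, keeping $U$ fixed. Order one is step 1 above, which applies to every coordinate that varies in $U$. Let $n\geq2$ and suppose that all iterated derivatives of $\Psi$ of order less than $n$ exist and are tame. Fix $\eta\in U$ and put $K\coloneqq[n-1]$. As in step 2, we may differentiate eq.~\eqref{eq:duhamel} $n-1$ times under $G_\eta$:
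\begin{equation*}
\partial_K\Psi_\xi=G_\eta\big[h_\xi+(\A_\xi-\A_\eta)\partial_K\Psi_\xi\big],\qquad h_\xi\coloneqq\sum_{\emptyset\neq B\subseteq K}(\partial_B\A_\xi)\,\partial_{K\setminus B}\Psi_\xi.
\end{equation*}
The derivatives of $\Psi$ in $h$ have order at most $n-2$, so $\partial_{m_n}h$ exists and is tame. As in step 3, lemma~\ref{lem:diff} gives $\partial_{[n]}\Psi_\eta=G_\eta[\partial_{m_n}h_\eta+(\partial_{m_n}\A_\eta)\partial_K\Psi_\eta]$. This is eq.~\eqref{eq:higher} by the product rule, and it is tame by eq.~\eqref{eq:G_bound}.
\end{proof}

\end{document}
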